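# A Regularized Interior-Point Method for Semidefinite and Linear Programming with Bit Complexity Quasi-Linear in the Precision

Claude

*Autonomous unpublished manuscript*

## Abstract

To compute $L$ bits of a solution, an interior-point method performs a number of iterations proportional to $L$ on numbers of length proportional to $L$. The resulting bit complexity is at least quadratic in $L$. We remove one of these two factors. Consider a primal-dual regularized semidefinite program with $m$ constraints, whose matrices have order $n$ and $d$ free entries. If the data and the positive regularization parameters are $L$-bit dyadic numbers and $L\ge\log(d+m)$, we compute the solution to within $2^{-L}$ in
$$O\big((d+m)^{\omega}L(\log^2L+\sqrt n\log^2d)\big)$$
bit operations, where $\omega=2.373$. No rank, Slater or strict complementarity condition is needed. The same bound gives a $2^{-L}$-approximate solution of the unregularized problem whenever it has a primal-dual solution of norm at most $2^L$ with no duality gap. Combined with a known low-accuracy solver, the method solves linear and convex quadratic programs with $n$ variables and constraints and $\tau$-bit integer data exactly in $O(n^{3.38}\tau\log^2\tau)$ bit operations.

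## 1 Introduction

Semidefinite programming (SDP) contains linear programming (LP) and is used throughout control, statistics and combinatorial optimization. We consider the problem
$$\underset{X\in\mathcal S}{\text{minimize}}\ \ C\bullet X\quad\text{subject to}\quad \mathcal AX=b,\quad X\succeq0, \tag{1}$$
and its dual
$$\underset{y\in\mathbb R^m,\ Z\in\mathcal S}{\text{maximize}}\ \ b^Ty\quad\text{subject to}\quad \mathcal A^*y+Z=C,\quad Z\succeq0. \tag{2}$$
Here $\mathcal S$ is the space of symmetric matrices of order $n\ge2$ with a fixed block-diagonal structure, $d=\dim\mathcal S$, $C\bullet X=\operatorname{tr}(CX)$, and $\mathcal A:\mathcal S\to\mathbb R^m$ is linear. LP is the case where all blocks have order one, so that $d=n$.

Dehghani, Goffin and Orban [DGO17] replace (1) by the primal-dual regularized problem
$$\underset{X,\,r}{\text{minimize}}\ \ C\bullet X+\tfrac12\rho\|X-\bar X\|^2+\tfrac12\delta\|r+\bar y\|^2\quad\text{subject to}\quad\mathcal AX+\delta r=b,\quad X\succeq0, \tag{3}$$
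where $\rho,\delta>0$ and $(\bar X,\bar y)$ is given. Its Newton systems have the matrix
$$K=\begin{bmatrix}-(\mathcal D+\rho I)&\mathcal A^*\\ \mathcal A&\delta I\end{bmatrix},\qquad \mathcal D\succ0,$$
and they prove that $\|K^{-1}\|\le1/\min(\rho,\delta)$ for every $\mathcal A$ and $\mathcal D$.

This bound ties the working precision to the regularization. Large parameters allow short numbers, but the solution of (3) is then far from that of (1). Parameters of order $2^{-L}$ give an accurate solution, but seem to require about $L$ bits in every iteration.

## 2 Motivation and related works

Our goal is to show that almost all iterations can be carried out with $O(\log d)$ bits, however small $\rho$ and $\delta$ are. The remaining work costs as much as $O(\log L)$ matrix products in full precision (Theorem 1). For (3), this gives a bit complexity that is polynomial in the dimensions and quasi-linear in $L$ (Theorem 2). Corollaries 1 and 2 transfer the result to (1)–(2) and to the exact solution of linear and convex quadratic programs.

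As far as we know, every earlier bound that is polynomial in the dimension is at least quadratic in $L$, even for LP. The methods of Karmarkar [Kar84] and Renegar [Ren88] use $\operatorname{poly}(n)L$ operations on numbers of $O(L)$ bits. Cohen, Lee and Song [CLS21] and van den Brand [vdB20] reduce the number of arithmetic operations to about $n^\omega L$. Ghadiri, Peng and Vempala [GPV23] analyze the precision that such methods need, and their bound amounts to about $n^\omega L^2$ bit operations for an exact solution. We obtain about $n^\omega L$. For $\tau$-bit integer data, $L$ is about $n\tau$, so the improvement is from $n^{\omega+2}\tau^2$ to $n^{\omega+1}\tau$, up to logarithms.

The number of operations in the method of Tardos [Tar86] still grows with the length of the constraint matrix. In that of Megiddo [Meg84] it does not, but it is not polynomial in the dimension. For SDP, de Klerk and Vallentin [dKV16] show that a short-step method with rounding is polynomial in the Turing model, given a strictly feasible point and inner and outer radii.

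The regularization (3) comes from Friedlander and Orban [FO12]. Pougkakiotis and Gondzio [PG20] prove a polynomial iteration bound for a regularized SDP method under Slater and rank conditions. Cummins, Santamaria and O'Donoghue [CSO26] build the regularization into the central path. Superlinear methods, such as that of Mohammad-Nezhad, Sampourmahani and Terlaky [MST26], gain digits quickly, but only in a neighborhood that depends on the instance. Iterative refinement [GS20] also uses low-precision solves, but it keeps the constraint matrix fixed and assumes that these solves succeed. Our low-precision problems are well conditioned by construction.

The recursion that we use is modeled on fast algorithms for the greatest common divisor. Lehmer [Leh38] observed that the first steps of Euclid's algorithm depend only on the leading digits of the input. Knuth [Knu70] and Schönhage [Sch71] applied this observation recursively, and Novocin, Stehlé and Villard [NSV11] did the same for lattice reduction. We show that the central path has the corresponding property. After rescaling at a central point, the next $k$ halvings of the path parameter depend only on $O(k)$ leading bits of the inverse Newton matrix and of one vector. Regularization ensures that the truncated data again define a monotone problem.

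## 3 Notation

The symbol $\|\cdot\|$ denotes the Frobenius norm on $\mathcal S$, the Euclidean norm on vectors, and the induced norm on operators and other matrices. An element of $\mathcal S$ is stored through its $d$ free entries, and an operator on $\mathcal S$ as a $d\times d$ matrix. The Euclidean norm of these coordinates is within a factor $\sqrt2$ of the Frobenius norm.

Logarithms are in base 2, and
$$\ell:=2\lceil\log(32d)\rceil .$$
For $X,Y\succ0$, let $\operatorname{dist}(X,Y)$ be the least $\beta$ such that $2^{-\beta}Y\preceq X\preceq2^\beta Y$. This is Thompson's metric. It is invariant under congruence and inversion.

A rational number *has $p$ bits* if its numerator and denominator are at most $2^p$ in absolute value. It is *dyadic* if the denominator is a power of two. Two $p$-bit integers can be multiplied in $O(\mathsf M(p))$ bit operations, where $\mathsf M(p)=p\log p$ [HvdH21]. We fix $\omega>2$ such that, for $p\ge\log d$, two $d\times d$ matrices of $p$-bit integers can be multiplied in $O(d^\omega\mathsf M(p))$ bit operations. One may take $\omega=2.373$ [LG14]. Hidden constants depend only on this choice. The facts on finite-precision linear algebra that we need are collected in Lemma 7 of Appendix A.

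## 4 A primal-dual regularization in Cayley form

Eliminating $r$ from (3) gives the optimality conditions
$$Z=QX+q,\qquad X\succeq0,\quad Z\succeq0,\quad XZ=0, \tag{4}$$
where
$$Q=\rho I+\delta^{-1}\mathcal A^*\mathcal A,\qquad q=C-\rho\bar X-\mathcal A^*\bar y-\delta^{-1}\mathcal A^*b. \tag{5}$$
We work with (4) for a general operator $Q$, which need not be self-adjoint.

**Definition 1 (Regularized system)** A *system* $\mathcal P=(Q,q)$ consists of a linear operator $Q$ on $\mathcal S$ such that $X\bullet QX>0$ for $X\ne0$, and a matrix $q\in\mathcal S$. The *pairs* of $\mathcal P$ are the $(X,Z)$ with $Z=QX+q$. Its *Cayley form* is
$$N=2(I+Q)^{-1}-I,\qquad c=-(I+N)q. \tag{6}$$

We have $\|(I+Q)^{-1}\|\le1$ and $\|N\|<1$. Conversely, every $(N,c)$ with $\|N\|<1$ is the Cayley form of the system
$$Q=2(I+N)^{-1}-I,\qquad q=-(I+N)^{-1}c. \tag{7}$$
The pairs of $\mathcal P$ are the solutions of
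$$X-Z=N(X+Z)+c .$$
Thus each $U\in\mathcal S$ determines exactly one pair with $X+Z=U$. This is Minty's parametrization [Min62]. The difference of two pairs satisfies
$$\Delta X\bullet\Delta Z=\tfrac14\big(\|\Delta U\|^2-\|N\Delta U\|^2\big)\ge0 . \tag{8}$$
In particular, for any two pairs,
$$X\bullet Z'+X'\bullet Z\le X\bullet Z+X'\bullet Z'. \tag{9}$$

For each $t\ge0$ there is a unique pair $(X(t),Z(t))$ of positive semidefinite matrices with $X(t)Z(t)=t^2I$. Indeed, with $V=X-Z$, these conditions read $U=(V^2+4t^2I)^{1/2}$ and $V=NU+c$. The first map is nonexpansive in the Frobenius norm, because it comes from a 1-Lipschitz scalar function, and the second is a contraction. These pairs form the *central path*, and $X^*:=X(0)$ is the solution of (4).

**Definition 2 (Rescaling)** Let $G$ be nonsingular with the block structure of $\mathcal S$, let $\mathcal GX=GXG^T$, and let $t>0$. The *rescaled system* is
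$$\mathcal P^{G,t}:=(\mathcal G^*Q\mathcal G,\ t^{-1}\mathcal G^*q). \tag{10}$$
A system is *$\beta$-centered* if $\operatorname{dist}(X(1),I)\le\beta$.

The matrices $(X',Z')$ form a pair of $\mathcal P^{G,t}$ if and only if $(tGX'G^T,\ tG^{-T}Z'G^{-1})$ is a pair of $\mathcal P$. Hence the central path $X'(\cdot)$ of $\mathcal P^{G,t}$ satisfies
$$X(ts)=tG\,X'(s)\,G^T. \tag{11}$$
In particular, $\mathcal P^{G,t}$ is $\beta$-centered if and only if $\operatorname{dist}(X(t),tGG^T)\le\beta$.

### 4.1 Relation between truncation and regularization

Rounding $N$ may destroy the property $\|N\|<1$. We restore it by shrinking.

**Definition 3 (Truncation)** Let $k\ge\ell$ be an integer and $\eta=2^{-13k}$. Replace each entry of $N$ and $c$ by an integer multiple of $2^{-14k}$ at distance at most $2^{-14k}$ from it, and call the results $\hat N$ and $\tilde c$. The system with Cayley form $(\tilde N,\tilde c)$, where $\tilde N=(1-\eta/2)\hat N$, is a *$k$-truncation* of $\mathcal P$.

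Since $\|\hat N-N\|\le2d\,2^{-14k}\le\eta/4$, we have
$$\|\tilde N\|\le1-\eta/4,\qquad\|\tilde N-N\|\le\eta,\qquad\|\tilde c-c\|\le\eta . \tag{12}$$

The shrinking is a primal-dual regularization. To see this, suppose that $\mathcal A\mathcal A^*=I$. The linear constraints of (1)–(2) then correspond to the reflection $N=I-2\mathcal A^*\mathcal A$. For $0<\rho<1$ and $\delta=\rho/(1-\rho^2)$, the operator in (5) corresponds to the same reflection multiplied by $(1-\rho)/(1+\rho)$.

## 5 Stability of the central path

We first show how a pair locates the central path. Call $X\succ0$ a *rough center of $\mathcal P$ at $t$* if $Z=QX+q$ satisfies
$$Z\succ0,\qquad X\bullet Z\le3nt^2,\qquad\lambda_{\min}(XZ)\ge t^2/4 .$$

**Lemma 1** *Let $\mathcal P$ be a system and $t>0$.*

1. *If $X$ is a rough center at $t$, then $\operatorname{dist}(X(t),X)\le\log(16n)$.*
2. *Let $X,Z\succ0$ satisfy $XZ=t^2I$, and let $0\le\theta\le1/4$. Suppose that $\mathcal P$ has a pair $(\tilde X,\tilde Z)$ with $\pm(\tilde X-X)\preceq\theta X$ and $\pm(\tilde Z-Z)\preceq\theta Z$. Then $\operatorname{dist}(X(t),X)\le4\sqrt{n\theta}$.*

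**Proof.** For the first item, (9) gives $X\bullet Z(t)+X(t)\bullet Z\le4nt^2$. Since $Z(t)=t^2X(t)^{-1}$, it follows that $X\preceq4nX(t)$ and $Z\preceq4nZ(t)$. Therefore $X\succeq\frac14t^2Z^{-1}\succeq X(t)/(16n)$.

For the second item, let $\lambda_i$ be the eigenvalues of $X^{-1}X(t)$. By (9),
$$(1-\theta)t^2\sum_i(\lambda_i+\lambda_i^{-1})\le X(t)\bullet\tilde Z+\tilde X\bullet Z(t)\le nt^2\big(1+(1+\theta)^2\big).$$
Hence $\sum_i(\lambda_i+\lambda_i^{-1}-2)\le6n\theta$. As $(\ln\lambda)^2\le\lambda+\lambda^{-1}-2$, we obtain $|\log\lambda_i|\le\sqrt{6n\theta}/\ln2\le4\sqrt{n\theta}$. □

The next lemma says that $O(k)$ bits determine a stretch of the path of logarithmic length $k$. It does not depend on how close $\|N\|$ is to one.

**Lemma 2** *Let $\mathcal P$ be $\ell$-centered, let $k\ge\ell$, and let $2^{-k}\le t\le2^k$. Then*
$$\operatorname{tr}(X(t)+Z(t))\le2^{4k},\qquad X(t)\succeq2^{-6k}I,\qquad Z(t)\succeq2^{-6k}I. \tag{13}$$
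*Every $k$-truncation of $\mathcal P$ has a Cayley form with entries of $O(k)$ bits, and its central path $\tilde X(\cdot)$ satisfies*
$$\operatorname{dist}(\tilde X(t),X(t))\le2^{-k}.$$

**Proof.** Both $X(1)$ and $Z(1)$ dominate $2^{-\ell}I$. By (9),
$$\operatorname{tr}(X(t)+Z(t))\le2^\ell n(1+t^2)\le2^{4k}.$$
The lower bounds in (13) follow from $X(t)Z(t)=t^2I$. Let $U=X(t)+Z(t)$. Then $\|c\|\le2\|U\|\le2^{4k+1}$, which proves the claim on the number of bits.

Consider the pair of the truncated system whose sum is $U$. It equals $(X(t)+E,\ Z(t)-E)$, where
$$E=\tfrac12\big((\tilde N-N)U+\tilde c-c\big),\qquad\|E\|\le2^{4k}\eta=2^{-9k}.$$
By (13), Lemma 1(2) applies to the truncated system with $\theta=2^{-3k}$. It gives the bound $4\sqrt n\,2^{-3k/2}\le2^{-k}$. □

To start the method we use the two-phase idea of [NN94]. Put $q_0=I-Q(I)$ and $\mathcal P_0=(Q,q_0)$. Then $(I,I)$ is a pair of $\mathcal P_0$, so $\mathcal P_0$ is $0$-centered. Because of the regularization, the paths of $\mathcal P_0$ and $\mathcal P$ merge for large $t$.

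**Lemma 3** *Let $\Lambda\ge64n$ satisfy $\|Q\|,\|q\|,\|q_0\|\le\Lambda$ and $X\bullet QX\ge\|X\|^2/\Lambda$ for all $X$. Let $(X,Z)$ be a pair of $\mathcal P$ or of $\mathcal P_0$ with $X\succ0$ and $X\bullet Z\le2nt^2$. Then $\|X\|\le\Lambda^2(1+t)$. If $t\ge\Lambda^5$, then moreover*
$$\|X^{1/2}(q-q_0)X^{1/2}\|\le t^2/(16n), \tag{14}$$
*and the central points of $\mathcal P$ and $\mathcal P_0$ at $t$ are at distance at most one.*

**Proof.** We have $\|X\|^2/\Lambda\le X\bullet QX\le2nt^2+\Lambda\|X\|$, which gives the first bound. For $t\ge\Lambda^5$, the left-hand side of (14) is at most $4\Lambda^3t\le t^2/(16n)$.

Now let $(X,Z)$ be the central pair of $\mathcal P_0$ at $t$. Then $(X,\,Z+q-q_0)$ is a pair of $\mathcal P$. By (14), Lemma 1(2) applies with $\theta=1/(16n)$. □

## 6 A recursive path-following interior-point method

The first algorithm moves from $t=1$ to $t=2^{\sigma k}$, where $\sigma=\pm1$ and $k/\ell$ is a power of two. It returns a scaling matrix, which describes the central point at the destination only up to a factor polynomial in $d$.

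**Algorithm 6.1** Recursive path following, $\operatorname{Advance}(\mathcal P,k,\sigma)$

> **Step 0. [Base case]** If $k=\ell$, compute a rough center $X$ of $\mathcal P$ at $t=2^{\sigma\ell}$. Return a dyadic block-diagonal matrix $G$ with entries of $O(\ell)$ bits such that $\operatorname{dist}(X,tGG^T)\le1$.
>
> **Step 1. [First half]** Compute a $(k/2)$-truncation $\mathcal P_1$ of $\mathcal P$. Set $G_1=\operatorname{Advance}(\mathcal P_1,k/2,\sigma)$.
>
> **Step 2. [Rescale]** Set $s=2^{\sigma k/2}$. Compute a $(k/2)$-truncation $\mathcal P_2$ of $\mathcal P^{G_1,s}$.
>
> **Step 3. [Second half]** Set $G_2=\operatorname{Advance}(\mathcal P_2,k/2,\sigma)$. Return the exact product $G_1G_2$.

Step 2 rescales $\mathcal P$ and not $\mathcal P_1$. This brings back the digits that Step 1 discarded and removes the regularization that it added. Sections 8 and 9 give two ways of computing the rough center in Step 0.

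The second algorithm solves (4) to a precision of $L\ge\ell$ bits.

**Algorithm 6.2** Regularized interior-point method with variable precision

> **Step 0. [Initialize]** Let $k$ be the least number of the form $2^j\ell$ with $k\ge10L$.
>
> **Step 1. [Outward phase]** Apply Advance with parameters $(k,+1)$ to a $k$-truncation of $\mathcal P_0$. Call the result $G_+$.
>
> **Step 2. [Inward phase]** Apply Advance with parameters $(2k,-1)$ to a $2k$-truncation of $\mathcal P^{G_+,2^k}$. Call the result $G_-$.
>
> **Step 3. [Recover solution]** Set $G=G_+G_-$ and $t=2^{-k}$. Let $(N',c')$ be the Cayley form of $\mathcal P^{G,t}$. Return $\hat X=\frac12tGc'G^T$, evaluated to within $2^{-L-1}$.

## 7 Convergence analysis

A *base problem* is the task of computing a rough center, with entries of $O(\ell)$ bits, at $t=2^{\pm\ell}$ for an $\ell$-centered system whose Cayley form has dyadic entries of $O(\ell)$ bits and satisfies $\|N\|\le1-2^{-13\ell-2}$.

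The next lemma shows that the errors of successive base problems do not accumulate. Only the truncation errors along one branch of the recursion add up.

**Lemma 4** *Let $\mathcal P$ be a $k$-truncation of an $\ell$-centered system, and suppose that $\mathcal P$ is $(\ell-1+\ell/k)$-centered. Then $G=\operatorname{Advance}(\mathcal P,k,\sigma)$ has dyadic entries of $O(k)$ bits and, with $t=2^{\sigma k}$,*
$$\operatorname{dist}(X(t),tGG^T)\le\ell/2+1-\ell/k. \tag{15}$$
*The call solves $k/\ell$ base problems and performs $O(d^\omega\mathsf M(k)\log k)$ other bit operations.*

**Proof.** We argue by induction on $k$. If $k=\ell$, then Step 0 is a base problem by (12) and Lemma 2. By Lemma 1(1) and (13), the eigenvalues of $X/t$ lie between $2^{-O(\ell)}$ and $2^{O(\ell)}$. Lemma 7, applied to each block, therefore provides $G$. The distance in (15) is at most $\log(16n)+1\le\ell/2$.

Let $k>\ell$ and put $\gamma=\ell/k$. By Lemma 2, a $(k/2)$-truncation of an $\ell$-centered system moves the central points at $1$ and at $s$ by at most $2^{-k/2}\le\gamma$.

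It follows that $\mathcal P_1$ is $(\ell-1+2\gamma)$-centered, which is the hypothesis for $k/2$. By induction, $sG_1G_1^T$ is within $\ell/2+1-2\gamma$ of the central point of $\mathcal P_1$ at $s$. It is therefore within $\ell/2+1-\gamma$ of $X(s)$.

Hence $\mathcal P'=\mathcal P^{G_1,s}$ is $(\ell/2+1-\gamma)$-centered, and $\mathcal P_2$ is $(\ell/2+1)$-centered. Since $\ell/2+1\le\ell-1$, the induction hypothesis applies to $\mathcal P_2$. Passing back from $\mathcal P_2$ to $\mathcal P'$ gives
$$\operatorname{dist}(X'(s),sG_2G_2^T)\le\ell/2+1-\gamma .$$
By (11) and invariance under congruence, this is (15).

The matrix $G$ is a product of $k/\ell$ dyadic matrices with entries of $O(\ell)$ bits. As $\ell\ge\log n$, its entries have $O(k)$ bits.

It remains to count operations. Step 2 evaluates (7), (10) and (6), in that order. By (12), the inverse in (7) has norm at most $2^{13k+2}$. The inverse in (6) has norm at most one, and all operands have norm at most $2^{O(k)}$. By Lemma 7, the required precision is reached in $O(d^\omega\mathsf M(k))$ bit operations. The truncation in Step 1 and the product in Step 3 cost no more. The cost outside the base problems thus satisfies
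$$W(k)\le2W(k/2)+O(d^\omega\mathsf M(k)),$$
which gives the stated bound. □

We can now reduce a problem of any precision to base problems.

**Theorem 1** *Let $L\ge\ell$. Suppose that the entries of $Q$ and $q$ have $L$ bits and that $X\bullet QX\ge2^{-L}\|X\|^2$ for all $X\in\mathcal S$. Then Algorithm 6.2 returns a matrix within $2^{-L}$ of the solution $X^*$ of (4). It solves $O(L/\ell)$ base problems and performs $O(d^\omega L\log^2L)$ other bit operations.*

**Proof.** Since $2^L\ge1024d^2$, Lemma 3 holds with $\Lambda=2^{2L}$. We also have $2^k\ge\Lambda^5$ and $k\le20L$.

The system $\mathcal P_0$ is $0$-centered. By Lemmas 2 and 4, $2^kG_+G_+^T$ is within $\ell/2+1$ of the central point of $\mathcal P_0$ at $2^k$. By Lemma 3, $\mathcal P^{G_+,2^k}$ is then $(\ell/2+2)$-centered. Its truncation is $(\ell/2+3)$-centered, and $\ell/2+3\le\ell-1$. A second application of Lemmas 2 and 4, together with (11), shows that $\mathcal P^{G,t}$ is $(\ell/2+1)$-centered.

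Let $(X',Z')$ be the central pair of $\mathcal P^{G,t}$ at $1$. Then $\|X'+Z'\|\le2\sqrt n\,2^{\ell/2+1}\le2^\ell$. The same system has the pair $(c'/2,-c'/2)$, whose sum is zero. We apply (8) to these two pairs and return to the original variables, which multiplies inner products by $t^2$. This gives
$$\Lambda^{-1}\|\hat X-X(t)\|^2\le(\hat X-X(t))\bullet Q(\hat X-X(t))\le\tfrac14t^24^\ell .$$
In addition,
$$\Lambda^{-1}\|X(t)-X^*\|^2\le(X(t)-X^*)\bullet(Z(t)-Z(0))\le nt^2 .$$
Therefore $\|\hat X-X^*\|\le\sqrt\Lambda\,t\,2^\ell\le2^{-8L}$, and the returned matrix is within $2^{-L}$ of $X^*$.

The two truncations and the evaluation of $\hat X$ use (6) and (10) with operands of norm at most $2^{O(L)}$. They cost $O(d^\omega\mathsf M(L))$ by Lemma 7. Lemma 4 accounts for the rest. □

## 8 Algorithm based on Newton steps

Our first solver for base problems is the classical short-step method [Ren88, NN94]. We include its analysis in order to account for rounding.

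**Lemma 5** *A base problem can be solved in $O(\sqrt n\,\ell\,d^\omega\mathsf M(\ell))$ bit operations.*

**Proof.** By (7), (8) and the bound on $\|N\|$, Lemma 3 holds for some $\Lambda$ with $2^\ell\le\Lambda\le2^{O(\ell)}$. For a pair $(X,Z)$ of $\mathcal P$ or $\mathcal P_0$ with $X\succ0$, and for $\mu>0$, define
$$\pi=\|X^{1/2}ZX^{1/2}/\mu-I\|.$$
The Newton step $\Delta$ solves
$$Q\Delta+\mu X^{-1}\Delta X^{-1}=\mu X^{-1}-Z. \tag{16}$$
Let $E=X^{-1/2}\Delta X^{-1/2}$. Taking the inner product of (16) with $\Delta$ gives $\|E\|\le\pi$. The new pair is
$$X^+=X^{1/2}(I+E)X^{1/2},\qquad Z^+=\mu X^{-1/2}(I-E)X^{-1/2}.$$
If $\pi\le1/4$, it is positive definite and $\pi^+=\|E^2\|\le1/16$.

Start from the pair $(I,I)$ of $\mathcal P_0$ with $\mu=1$. Increase $\mu$ in steps to $\Lambda^{10}$, replace $q_0$ by $q$, and decrease $\mu$ in steps to $t^2$. Take one Newton step after each change. Choose the values of $\mu$ with $O(\ell)$ bits and so that consecutive values satisfy $|\mu/\mu^+-1|\le1/(16\sqrt n)$. This takes $O(\sqrt n\,\ell)$ steps. If $\pi\le1/8$ before a change of $\mu$, then $\pi\le\frac{17}{16}\cdot\frac18+\frac1{16}<\frac14$ after it. By (14), $\pi<1/4$ also holds after the change of $q$.

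Whenever $\pi\le1/4$, Lemma 3 bounds $\|X\|$, and hence $\|Z\|$, by $2^{O(\ell)}$. Then $X\succeq\frac34\mu Z^{-1}\succeq2^{-O(\ell)}I$. The quantity $\pi^2=\operatorname{tr}((XZ/\mu-I)^2)$ is a polynomial in $X$ whose gradient is bounded by $2^{O(\ell)}$ within unit distance of $X^+$. Thus there is a tolerance $2^{-O(\ell)}$ such that every approximation of $X^+$ in $\mathcal S$ within it is positive definite and has $\pi\le1/8$.

The operator in (16) has norm at most $2^{O(\ell)}$, and its inverse has norm at most $\Lambda$. By Lemma 7, each step costs $O(d^\omega\mathsf M(\ell))$. The last iterate has $\pi\le1/8$ at $\mu=t^2$, so it is a rough center. □

**Theorem 2** *Let $L\ge\log(d+m)$. Suppose that $\rho,\delta>0$ and the entries of $\mathcal A,b,C,\bar X,\bar y$ are dyadic numbers of $L$ bits. Then the optimal $X$ of (3) can be computed deterministically to within $2^{-L}$ in*
$$O\big((d+m)^\omega L(\log^2L+\sqrt n\log^2d)\big) \tag{17}$$
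*bit operations.*

**Proof.** The data (5) have $O(L)$ bits and can be formed in $O((d+m)^\omega\mathsf M(L))$ bit operations. Also, $X\bullet QX\ge\rho\|X\|^2\ge2^{-L}\|X\|^2$. Apply Theorem 1 with a constant multiple of $L$, and solve the base problems by Lemma 5. □

Since the cost is quasi-linear in $\log(1/\rho)$ and $\log(1/\delta)$, a single regularized problem is enough to treat (1)–(2). A *primal-dual solution* is a triple $(X^*,y^*,Z^*)$ that is feasible for (1)–(2) and satisfies $X^*\bullet Z^*=0$.

**Corollary 1** *Let $L\ge\log(d+m)$, and let the entries of $\mathcal A,b,C$ be dyadic numbers of $L$ bits. Within the bound (17), one can either conclude that there is no primal-dual solution with $\|(X^*,y^*)\|\le2^L$, or compute $X\succ0$, $y$ and $Z\succ0$ such that*
$$\max\big\{\|\mathcal AX-b\|,\ \|\mathcal A^*y+Z-C\|,\ |C\bullet X-b^Ty|\big\}\le2^{-L}.$$
*If such a primal-dual solution exists, then also $|C\bullet X-C\bullet X^*|\le2^{-L}$.*

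**Proof.** Take $\rho=\delta=2^{-3L-10}$, $\bar X=0$ and $\bar y=0$. The solution of (3) satisfies
$$\mathcal AX_\rho-b=-\rho y_\rho,\qquad\mathcal A^*y_\rho+Z_\rho-C=\rho X_\rho,\qquad X_\rho\bullet Z_\rho=0 .$$
Write $w=(X,y)$. For every primal-dual solution,
$$0\ge(X_\rho-X^*)\bullet(Z_\rho-Z^*)=\rho\langle w_\rho-w^*,w_\rho\rangle,$$
so $\|w_\rho\|\le\|w^*\|$.

Apply Theorem 2 with a large constant multiple of $L$, and recover $y$ and $Z$ from the linear equations. Add to $X$ and $Z$ a multiple of $I$ that slightly exceeds the error, so that both are positive definite. If $\|w\|>2^{L+1}$, the first conclusion holds.

Otherwise, the residuals $r_p=\mathcal AX-b$ and $R_d=\mathcal A^*y+Z-C$ have norm at most $2^{-2L-7}$, and $X\bullet Z\le2^{-L-2}$. The remaining claims follow from
$$C\bullet X-b^Ty=X\bullet Z-X\bullet R_d+y^Tr_p$$
and from the inequalities $C\bullet X\ge C\bullet X^*+r_p^Ty^*$ and $b^Ty\le C\bullet X^*+X^*\bullet R_d$. □

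## 9 Algorithm based on a low-accuracy LP solver

In this section $\mathcal S$ consists of diagonal matrices and is identified with $\mathbb R^n$. We show that any low-accuracy LP solver can replace the Newton steps.

Let $\mathsf T(p)$ bound the bit complexity of the following task. We are given at most $p$ linear inequalities in at most $p$ variables, with dyadic coefficients of $O(\log p)$ bits, and a tolerance $\xi\ge p^{-O(1)}$. The inequalities are known to have a solution with all coordinates in $[-1,1]$. We must find a point of that cube, with coordinates of $O(\log p)$ bits, that violates no inequality by more than $\xi$.

The next proof approximates squares by repeated folding, a device due to Ben-Tal and Nemirovski [BTN01]; see also [Yar17].

**Lemma 6** *A base problem on $\mathbb R^n$ can be solved in $\mathsf T(O(n\log n))+O(n^\omega\mathsf M(\ell))$ bit operations.*

**Proof.** Let $\Gamma=2^{4\ell+1}$. For $u\in[-1,1]^n$, let $(x,z)$ be the pair with $x+z=\Gamma u$. It is an affine function of $u$, and
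$$x^Tz=\tfrac14\Gamma^2u^THu+h(u),\qquad H=I-N^TN,$$
where $h$ is affine. The eigenvalues of $H$ lie in $[2^{-O(\ell)},1]$. By Lemma 7 we can compute $R$, with entries of $O(\ell)$ bits, such that $\|R\|\le2$ and
$$\tfrac14\Gamma^2\big|\|Ru\|^2-u^THu\big|\le t^2/2\quad\text{on the cube.}$$

Choose $J=O(\ell)$ such that $\Gamma^24^{-J}\le t^2$ and $|x_i|,|z_i|\le2^{J-1}t$ on the cube. Introduce variables $a_{ij}$ for $0\le j\le J$, and put
$$s_i=\sum_{j=1}^J\big(2^{1-j}a_{i,j-1}-4^{-j}\big).$$
Consider the following conditions, where $i=1,\dots,n$:
$$2^jx_i+2^{-j}z_i\ge2t\qquad(j\in\mathbb Z,\ |j|\le J), \tag{18a}$$
$$a_{i0}\ge|(Ru)_i|,\qquad a_{ij}\ge|a_{i,j-1}-2^{-j}|\quad(1\le j\le J),\qquad a_{iJ}\le2^{-J}, \tag{18b}$$
$$\tfrac14\Gamma^2\sum_is_i+h(u)\le\tfrac32nt^2. \tag{18c}$$
They amount to $O(n\ell)$ linear inequalities in $O(n\ell)$ variables. We use the identity
$$a_{i,j-1}^2=(a_{i,j-1}-2^{-j})^2+2^{1-j}a_{i,j-1}-4^{-j}. \tag{19}$$

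We first check that (18) has a solution in the cube. Take the central pair at $t$. By (13), $\|u\|\le1/2$, so $|(Ru)_i|\le1$. Since $x_iz_i=t^2$, (18a) holds. Define the $a_{ij}$ by equality in the first two conditions of (18b). Then $0\le a_{ij}\le2^{-j}$, and (19) gives $s_i=(Ru)_i^2-a_{iJ}^2$. Hence (18c) holds.

Now take a point of the cube that violates (18) by at most $\xi=4^{-J}/(3J+6)$. Note that $\xi\le\min(t,t^2)/2$. Summing (19) gives
$$(Ru)_i^2\le s_i+4^{-J}+3(J+2)\xi=s_i+2\cdot4^{-J}.$$
Therefore
$$x^Tz\le\tfrac32nt^2+\xi+\tfrac12nt^2+\tfrac12t^2\le3nt^2 .$$
The cases $j=\pm J$ of (18a) give $x_i,z_i\ge2^{-J}t>0$. Thus $z_i/x_i\in[4^{-J},4^J]$, and for some admissible $j$ the number $2^j$ is within a factor $\sqrt2$ of $\sqrt{z_i/x_i}$. For that $j$,
$$\tfrac32t\le2^jx_i+2^{-j}z_i\le\tfrac3{\sqrt2}\sqrt{x_iz_i}.$$
Hence $x_iz_i\ge t^2/2$, and $x$ is a rough center. □

To obtain exact solutions, we use the Tikhonov regularization of a monotone linear complementarity problem [CPS92, Section 5.6] with an explicit parameter.

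**Theorem 3** *Let $Q\in\mathbb Z^{n\times n}$ satisfy $x^TQx\ge0$ for all $x$, and let $q\in\mathbb Z^n$. Let $L\ge n$ be an integer such that every minor of $[Q\ \ q]$ is at most $2^L$ in absolute value. One can find an exact rational solution of*
$$z=Qx+q,\qquad x\ge0,\quad z\ge0,\quad x^Tz=0, \tag{20}$$
*or decide that none exists, in*
$$O\Big(n^\omega L\log^2L+\frac L{\log n}\,\mathsf T(O(n\log n))\Big)$$
*bit operations. With Newton steps in place of the LP solver, the bound is $O(n^\omega L(\log^2L+\sqr n\log^2n))$.*

**Proof.** Let $D=2^{2L}$ and $\rho_0=1/(64D^4)$. For $\rho>0$, let $(x_\rho,z_\rho)$ solve (20) with $Q+\rho I$ in place of $Q$. If $(x^*,z^*)$ solves (20), then
$$0\ge(x_\rho-x^*)^T(z_\rho-z^*)\ge\rho\,(x_\rho-x^*)^Tx_\rho,$$
so $\|x_\rho\|\le\|x^*\|$.

Let $B$ be the support of $x_{\rho_0}$. Solve $z=(Q+\rho I)x+q$ with $z_B=0$ and with $x$ zero outside $B$. By Cramer's rule, each coordinate of $x$ and $z$ has the form $f(\rho)/f_0(\rho)$, where $f_0(\rho)=\det(Q_{BB}+\rho I)>0$. Each coefficient of $f$ and $f_0$ is a signed sum of at most $2^n$ minors of $[Q\ \ q]$. It is therefore an integer of absolute value at most $D$.

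If such a polynomial is nonzero and has lowest term $a\rho^e$, then on $(0,\rho_0]$ it equals $a\rho^e(1+\theta)$ with $|\theta|\le2D\rho$. All signs are thus constant on $(0,\rho_0]$, and these formulas give $(x_\rho,z_\rho)$ on the whole interval. Each coordinate of $x_\rho$ that is not identically zero equals
$$(a/a_0)\,\rho^{\,e-e_0}(1+\theta'),\qquad1\le|a|,|a_0|\le D,\qquad|\theta'|\le8D\rho .$$

If $e<e_0$ for some coordinate, then $x_\rho$ is unbounded as $\rho\to0$, and (20) has no solution. In this case some coordinate of $x_{\rho_0}$ is at least $32D^3$.

Otherwise $x_\rho$ converges to a solution $\hat x$ of (20). The coordinates of $\hat x$ are fractions with numerator and denominator at most $D$, and
$$\|x_{\rho_0}-\hat x\|_\infty\le8D^2\rho_0=1/(8D^2).$$

Compute $x_{\rho_0}$ to within $1/(8D^2)$ by Theorem 1, applied with a constant multiple of $L$, and solve the base problems by Lemma 6 or Lemma 5. The result distinguishes the two cases. In the second case, $\hat x_i$ is the unique fraction with denominator at most $D$ within $1/(4D^2)$ of the computed coordinate. The fast continued fraction algorithm finds it in $O(\mathsf M(L)\log L)$ bit operations [Sch71]. □

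We now use the following consequence of the LP algorithm of Ghadiri, Peng and Vempala [GPV23]. Consider $\{v\in\mathbb R^p:Av=b,\ v\ge0\}$, where $A$ has full row rank and condition number at most $\kappa$, and the data have $O(\log\kappa)$ bits. Suppose that this set lies in the ball of radius $R$ about the origin and contains a point with all coordinates at least $r>0$. Then a point $v\ge0$ with $\|Av-b\|\le\varepsilon$ can be found in $O(p^{2.374})$ bit operations times a polynomial in $\log(\kappa R/(r\varepsilon))$.

**Corollary 2** *Consider the problem of minimizing $g^Tx+\frac12x^THx$ subject to $Ax\ge b$ and $x\ge0$, where $H\succeq0$ and the data are integers of $\tau\ge2$ bits. Let $n$ be the number of variables plus the number of rows of $A$. One can compute an exact optimal solution, or decide that none exists, in $O(n^{3.38}\tau\log^2\tau)$ bit operations.*

**Proof.** We first bound $\mathsf T(p)$. Translate the cube into the nonnegative orthant, relax each given inequality by $\xi/2$, and add slack variables for the inequalities and the upper bounds. The constraint matrix then contains an identity block of full height, so its condition number is $p^{O(1)}$. The feasible set has radius $p^{O(1)}$. Moving a solution slightly toward the center of the cube gives a feasible point with all coordinates at least $p^{-O(1)}$. The cited result, followed by clipping to the cube and rounding, gives $\mathsf T(p)=O(p^{2.375})$.

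The optimality conditions of the quadratic program are (20) with
$$Q=\begin{bmatrix}H&-A^T\\A&0\end{bmatrix},\qquad q=\begin{bmatrix}g\\-b\end{bmatrix}.$$
By Hadamard's inequality we may take $L=O(n(\tau+\log n))$. Theorem 3 completes the proof. □

## 10 Discussion and future research

We have used primal-dual regularization to control precision. Each level of the recursion regularizes just enough to work with short numbers, and the level above it removes the resulting bias. The bit complexity then matches, up to logarithms, the arithmetic cost of $\sqrt nL$ dense Newton steps in dimension $d$. For LP it matches the arithmetic cost of the methods of [CLS21, vdB20].

The dependence on $L$ is close to the best possible. Every algorithm must read its input, and an LP with two variables can compute the product of two $L$-bit integers. Our bound exceeds $\mathsf M(L)$ by one factor $\log L$, as does the fast algorithm for the greatest common divisor.

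The results have three limits. The number of arithmetic operations still grows with $L$, so the method is not strongly polynomial. Corollary 1 bounds residuals and objective values, and does not decide exact SDP feasibility. Finally, we have not implemented the method.

The Cayley form is a dense operator of order $d$, which is wasteful when $m$ is much smaller than $d$ or when the data are sparse. It would be useful to find a truncation that preserves such structure. Rescaling also relies on the homogeneity of the semidefinite cone, and we do not know whether a quasi-linear bound holds for cones without this property.

## A Appendix

The block recursion below is the one analyzed by Demmel, Dumitriu and Holtz [DDH07]. We prove the form that we use.

**Lemma 7** *Let $p\ge\max(2,\log d)$, and let all matrices have order at most $d$. Given the operands to a sufficient precision of $O(p)$ bits, each of the following tasks takes $O(d^\omega\mathsf M(p))$ bit operations and yields dyadic entries of $O(p)$ bits.*

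1. *For a symmetric $H$ with eigenvalues in $[2^{-p},2^p]$, compute a square $F$ with $\|F^THF-I\|\le2^{-p}$.*
2. *For such an $H$, compute a square $R$ with $\|R^TR-H\|\le2^{-p}$.*
3. *Evaluate to within $2^{-p}$ a fixed expression made of sums, products and inverses, in which all operands and all inverses have norm at most $2^{O(p)}$.*

**Proof.** For the first item, pad $H$ with an identity block so that its order is a power of two, and put $\kappa=2^{3p}$. We use a recursion in which the matrices at depth $j$ have eigenvalues in $[2^{-p-j},2^{p+j}]\subseteq[1/\kappa,\kappa]$. A matrix of order one needs only an inverse square root, which costs a constant number of multiplications [Bre76]. Otherwise, split the current matrix into equal blocks:
$$H=\begin{bmatrix}A&B\\B^T&D\end{bmatrix}.$$

Compute $F_1$ recursively with $\|F_1^TAF_1-I\|\le\xi$. The matrix $A^{1/2}F_1F_1^TA^{1/2}$ has the same eigenvalues as $F_1^TAF_1$. Hence $\|F_1F_1^T-A^{-1}\|\le\kappa\xi$ and $\|F_1\|^2\le2\kappa$.

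Form $W=F_1F_1^TB$ and the symmetric part $S$ of $D-B^TW$, rounding each to within $\xi$. They differ by $\kappa^{O(1)}\xi$ from $A^{-1}B$ and from the Schur complement $S_0=D-B^TA^{-1}B$. The eigenvalues of $A$ and $S_0$ lie between the extreme eigenvalues of $H$. If $\xi$ is at most a suitable negative power of $\kappa$, then $S$ also has its eigenvalues in the range required at the next depth.

Compute $F_2$ recursively with $\|F_2^TSF_2-I\|\le\xi$, and return
$$F=\begin{bmatrix}F_1&-WF_2\\0&F_2\end{bmatrix},$$
rounded to within $\xi$. With $A^{-1}B$ in place of $W$, the product $F^THF$ would be $\operatorname{diag}(F_1^TAF_1,\ F_2^TS_0F_2)$. Therefore $\|F^THF-I\|\le\kappa^a\xi$ for an absolute constant $a$.

It thus suffices to use the tolerance $2^{-p}\kappa^{-aj}$ at depth $j$, with $a$ large enough. Numbers at that depth have $O((j+1)p)$ bits. Products are computed exactly and then rounded, so the total cost is
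$$O\Big(\sum_j2^j(d/2^j)^\omega\,\mathsf M((j+1)p)\Big)=O(d^\omega\mathsf M(p)).$$

For the second item, apply the first with $2p$ in place of $p$ and take $R=F^TH$. For the third, write each inverse as $Y^{-1}=(Y^TY)^{-1}Y^T$, and approximate $(Y^TY)^{-1}$ by $FF^T$. Each of the finitely many operations amplifies a sufficiently small error by at most $2^{O(p)}$, so a working precision of $O(p)$ bits is enough. □
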